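# EXISTENCE RESULTS FOR OPTIMAL CONTROL PROBLEMS GOVERNED BY QUASI-VARIATIONAL INEQUALITIES WITHOUT MOSCO CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for optimal control problems governed by quasi-variational inequalities in reflexive Banach spaces, without Mosco convergence of the constraint sets or compactness of the control operator. Instead, the loss of compactness must be paid for by the control cost, and a function of the gap must be an exact penalty. The theorem contains that of Wang, Huang and Wen. For quasilinear bilateral obstacle problems in $W_0^{1,p}(\Omega)$, $\Omega\subset\mathbf R^N$, with the obstacles as controls, we obtain existence for convex gradient costs growing faster than the $p$-th power. For the $p$-th power itself, the $p$-Laplacian, a fixed source $f$ and $1<p\le N$, we compute the relaxed problem. In this case an optimal control exists for every nonnegative continuous state cost if and only if $f=0$ (for a single lower obstacle, $f\le0$).

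*2020 Mathematics Subject Classification*: 49J40, 47J20, 49J27, 49J45.

*Key words and phrases*: Optimal control, Quasi-variational inequality, Obstacle problem, Mosco convergence, Relaxation.

## 1. Introduction

In many control problems for variational inequalities, the control moves the constraint set. Extending work of Zhou et al. [22], Wang, Huang and Wen [19] studied the problem

$$\min J(w,u)\quad\text{subject to } w\in U,\ u\in S(w),\tag{1.1}$$

where $S(w)$ is the set of $u\in K(w)$ for which some $u^*\in A(u)$ satisfies

$$\langle u^*+B(w),v-u\rangle\ge0,\quad\forall\, v\in K(w).\tag{1.2}$$

Their main result [19, Theorem 2.2] concerns a bounded pseudo-monotone $A$ and a weakly lower semicontinuous $J$ in reflexive spaces. Besides coercivity and finite-dimensional continuity, it requires that $B$ be strongly continuous and that $K(w_n)$ Mosco-converge to $K(w)$ whenever $w_n\rightharpoonup w$. Similar compactness assumptions underlie the existence results in [3, 4, 14, 21], where the constraint depends on the state. Wachsmuth [18] replaces compactness by a smallness condition for a state-dependent moving set, and obtains solvability and optimality conditions.

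When the control is an obstacle, Mosco convergence is usually secured by a cost on second derivatives [6, 19]. The natural cost is the energy of the obstacle, and for this cost Mosco convergence fails. Adams, Lenhart and Yong [2] nevertheless proved existence for one obstacle and no source. Adams and Lenhart [1] added a source, whose sign then plays a role; see [16] for the $p$-Laplacian. Ito and Kunisch [13] obtained existence in a restricted class of $H^1$ obstacles. Limits of obstacle problems can contain additional terms [11, 12], and optimal obstacles under an integral constraint can be of relaxed type [10]. We know of no earlier formula for the relaxed problem with the energy cost, and of no characterization of the sources for which that problem is always solvable.

In Section 2 we remove both compactness assumptions from [19, Theorem 2.2]. Mosco convergence is in general necessary if $J$ is arbitrary (Proposition 2.1), so an improvement has to use the cost. Theorem 2.1 does this through a defect condition and an exact penalty condition, both automatic in the setting of [19].

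In Section 3 we localize the argument for obstacle problems. Theorem 3.1 gives existence for monotone quasilinear operators when $p>N$, or when the cost makes the $p$-th powers of the obstacle gradients equi-integrable. The remaining results concern the $p$-Laplacian with a fixed source, the energy cost and $1<p\le N$. We compute the relaxation (Theorem 3.2) and characterize the sources that always admit an optimal control (Theorem 3.3). For $p=2$, one obstacle and quadratic tracking, we reduce existence to a strictly convex problem (Theorem 3.4).

## 2. Existence Results for Abstract Problems without Mosco Convergence

Let $W,X$ be real reflexive Banach spaces and let $U\subset W$ be nonempty and weakly closed. All notions involving weak topologies are sequential. A map is *strongly continuous* if it takes weakly convergent sequences to norm convergent ones.

Let $K:U\to2^X$ have nonempty closed convex values, let $A:K(U)\to2^{X^*}$ have nonempty bounded closed convex values, and let $B:U\to X^*$. Put $D=\{(w,u):w\in U,\ u\in K(w)\}$, and let $J:D\to(-\infty,+\infty]$. A pair is *admissible* if $u\in S(w)$. We write $j_*$ for the infimum in (1.1). The *gap* of $(w,u)\in D$ is

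$$g(w,u)=\sup_{v\in K(w)}\ \min_{u^*\in A(u)}\langle u^*+B(w),u-v\rangle\in[0,+\infty].$$

The pairing is affine in each of $v,u^*$, and $A(u)$ is convex and weakly compact. Kneser's minimax theorem [15] therefore allows sup and min to be exchanged. Thus $g(w,u)=0$ exactly when $(w,u)$ is admissible.

**Definition 2.1.** $A$ is *pseudo-monotone* if $u_n\rightharpoonup u$ in $K(U)$, $u_n^*\in A(u_n)$ and $\limsup\langle u_n^*,u_n-u\rangle\le0$ imply
$$\min_{u^*\in A(u)}\langle u^*,u-v\rangle\le\liminf\langle u_n^*,u_n-v\rangle,\quad\forall\,v\in K(U).$$

**Definition 2.2.** Let $w_n\rightharpoonup w$ in $U$ and $r,s\ge0$. The data *converge with defect* $(r,s)$ if

1. every $v\in K(w)$ is the weak limit of some $v_n\in K(w_n)$ with $\limsup\|v_n-v\|\le r$;
2. $B(w_n)\rightharpoonup B(w)$ and $\limsup\|B(w_n)-B(w)\|\le s$.

Mosco continuity of $K$ means that $D$ is weakly closed and that (1) always holds with $r=0$.

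**Definition 2.3.** The *modulus* $\omega_A(r,s)$ is the least $\varepsilon\in[0,+\infty]$ with the following property. Let $u_n\rightharpoonup u$ in $K(U)$ and $u_n^*\in A(u_n)$. Let $b_n,b_n'\rightharpoonup0$ in $X$ and $\beta_n\rightharpoonup0$ in $X^*$, with $\limsup\|b_n\|\le r$, $\limsup\|b_n'\|\le r$ and $\limsup\|\beta_n\|\le s$. If $\limsup\langle u_n^*+\beta_n,u_n-u-b_n'\rangle\le0$, then

$$\min_{u^*\in A(u)}\langle u^*,u-v\rangle\le\limsup\langle u_n^*+\beta_n,u_n-v-b_n\rangle+\varepsilon,\quad\forall\,v\in K(U).$$

**Lemma 2.1.** (a) *If $A$ is bounded and pseudo-monotone, then $\omega_A(0,0)=0$.*

(b) *Let $A=A_0+A_1$, where $A_1$ is single-valued and strongly continuous, and $A_0:X\to X^*$ is linear with $\|A_0\|\le M$ and $\langle A_0u,u\rangle\ge m\|u\|^2$, $m>0$. Then*
$$\omega_A(r,s)\le\frac{(Mr+s)^2}{4m}+rs.$$

*Proof.* In (a), $b_n,b_n',\beta_n$ tend to zero in norm and $u_n^*$ is bounded. These perturbations can be deleted from both limits, and Definition 2.1 applies.

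In (b), put $a_n=u_n-u$. Then
$$\langle Au_n+\beta_n,u_n-v-b_n\rangle=\langle Au,u-v\rangle+\langle A_0a_n+\beta_n,a_n-b_n\rangle+o(1).$$
The second term is at least $m\|a_n\|^2-(Mr+s)\|a_n\|-rs+o(1)$. Minimizing over $\|a_n\|$ gives the bound. ■

**Lemma 2.2.** *Let $\Gamma:D\to[0,+\infty]$ vanish exactly on the admissible pairs. Suppose that $j_*<+\infty$ and that (1.1) has a bounded minimizing sequence. Suppose also that every weak limit $(w,u)$ of admissible pairs $(w_n,u_n)$ lies in $D$ and satisfies*
$$J(w,u)+\Gamma(w,u)\le\liminf J(w_n,u_n).\tag{2.1}$$
*Then $J+\Gamma\le j_*$ at some point of $D$. Moreover:*

(a) *If $J+\Gamma\ge j_*$ on $D$, the optimal pairs are exactly the minimizers of $J+\Gamma$ at which $\Gamma=0$.*

(b) *If for every $(w,u)\in D$ there is an admissible pair with cost at most $J(w,u)+\Gamma(w,u)$, an optimal control exists.*

*Proof.* Apply (2.1) to a weak cluster point of the minimizing sequence. In (a), it follows that $\min_D(J+\Gamma)=j_*$, which gives the claim. In (b), the admissible pair associated with the cluster point is optimal. ■

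**Theorem 2.1.** *Let $J(w,u)=J_0(w,u)+\rho(w)$, where $J_0:D\to(-\infty,+\infty]$ and $\rho:U\to\mathbf R$ are weakly lower semicontinuous. Let $\theta:[0,+\infty]\to[0,+\infty]$ be nondecreasing and vanish exactly at $0$. Assume that*

(i) *$j_*<+\infty$ and (1.1) has a bounded minimizing sequence;*

(ii) *$D$ is weakly closed;*

(iii) *whenever $w_n\rightharpoonup w$ in $U$ and $\rho(w_n)\to\rho(w)+\ell$ with $\ell<+\infty$, the data converge with a defect $(r,s)$ such that $\theta(\omega_A(r,s))\le\ell$.*

*Then $J+\theta(g)\le j_*$ at some point of $D$. If in addition*

(iv) *for every $(w,u)\in D$ there is an admissible pair with cost at most $J(w,u)+\theta(g(w,u))$,*

*then (1.1) has an optimal control.*

*Proof.* It suffices to verify (2.1) for $\Gamma=\theta(g)$. Let admissible pairs $(w_n,u_n)$ converge weakly to $(w,u)$, which lies in $D$ by (ii). We may assume that $J(w_n,u_n)\to j<+\infty$. By lower semicontinuity, $J_0(w_n,u_n)$ and $\rho(w_n)$ are bounded below. Along a subsequence, therefore, $\rho(w_n)\to\rho(w)+\ell$ with $0\le\ell<+\infty$, and $J(w,u)+\ell\le j$.

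Take $(r,s)$ from (iii) and $u_n^*$ from (1.2), and put $\beta_n=B(w_n)-B(w)$. Given $v\in K(w)$, choose $v+b_n$ and $u+b_n'$ in $K(w_n)$ as in Definition 2.2. Testing (1.2) with these elements gives

$$\limsup\langle u_n^*+\beta_n,u_n-u-b_n'\rangle\le0,\qquad \limsup\langle u_n^*+\beta_n,u_n-v-b_n\rangle\le-\langle B(w),u-v\rangle.$$

By Definition 2.3, $g(w,u)\le\omega_A(r,s)$. Hence $\theta(g(w,u))\le\ell$, and (2.1) follows. ■

**Corollary 2.1.** *Suppose that (i) holds, $A$ is bounded and pseudo-monotone, $B$ is strongly continuous, $K$ is Mosco continuous and $J$ is weakly lower semicontinuous. Then (1.1) has an optimal control.*

*Proof.* Take $\rho=0$ and $\theta=+\infty$ on $(0,+\infty]$. Lemma 2.1(a) gives (iii), and (iv) is automatic. ■

**Remark 2.1.** Corollary 2.1 contains [19, Theorem 2.2], whose remaining hypotheses serve only to ensure (i). The joint coercivity condition there, applied at $u=0$, forces $U$ to be bounded, which we do not require. Condition (iv) is an exact penalty property of the kind used in bilevel programming [20].

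**Corollary 2.2.** *Let $A=A_0$ be as in Lemma 2.1(b). Let $J_0,\rho$ be as in Theorem 2.1, with $J_0$ finite and $L$-Lipschitz in $u$, $L>0$, and assume (i) and (ii). Suppose that the sequences in (iii) give convergence with defect $(\kappa\ell,\kappa\ell)$, where $\kappa L(M+1)\le m$. Then (1.1) has an optimal control.*

*Proof.* Take $\theta(t)=L\sqrt{t/m}$. Since $(M+1)^2\ge4m$, Lemma 2.1(b) gives $\omega_A(r,r)\le(M+1)^2r^2/m$, so (iii) holds. Let $(w,u)\in D$, and let $u'$ be the solution of (1.2), which exists by the Lions–Stampacchia theorem. Then
$$g(w,u)\ge\langle Au+B(w),u-u'\rangle\ge m\|u-u'\|^2,$$
so $(w,u')$ satisfies (iv). ■

For example, let $U=W=X=\ell^2$, $B(w)=(w_i^2)_i$, $K(w)=\{v:v_i\ge w_i^2\ \forall i\}$, $\rho(w)=\alpha\|w\|^2$ and $J_0\ge0$. Then $B$ is not strongly continuous and $K$ is not Mosco continuous. If $w_n\rightharpoonup w$, however, then $B(w_n)-B(w)=B(w_n-w)+o(1)$, so one can take $\kappa=1/\alpha$. The corollary gives existence for $\alpha\ge L(M+1)/m$.

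The next statement is a variant of the classical relation between projections and Mosco convergence [5].

**Proposition 2.1.** *Let $W,X$ be separable, $X$ a Hilbert space, $A=I$, and $0\in K(w)$ for all $w$. If (1.1) has an optimal control for every constant $B$ and every weakly continuous $J$, then $K$ is Mosco continuous.*

*Proof.* Let $w_n\rightharpoonup w$, and let $\Pi_n,\Pi$ be the projections onto $K(w_n),K(w)$. Fix $x\in X$ and a weak cluster point $u$ of $\Pi_nx$. Take $B=-x$ and
$$J(w',u')=\sum_k2^{-k}\min\{1,|l_k(w'-w,u'-u)|\},$$
where the functionals $l_k$ separate the points of $W\times X$. The infimum is $0$, and its attainment gives $u=\Pi x$. Hence $\Pi_nx\rightharpoonup\Pi x$.

Now $\|x\|^2-\|x-\Pi_nx\|^2=2\int_0^1(\Pi_n(tx),x)\,dt$. Dominated convergence gives $\|x-\Pi_nx\|\to\|x-\Pi x\|$, so $\Pi_nx\to\Pi x$. For $x\in K(w)$ this is the required strong approximation. Finally, if $K(w_n)\ni u_n\rightharpoonup u$, then $(u-\Pi_nu,u_n-\Pi_nu)\le0$ gives $u=\Pi u$ in the limit. ■

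## 3. Existence Results for Obstacle Optimal Control Problems

Let $\Omega\subset\mathbf R^N$ be a bounded domain, $1<p<\infty$, $p'=p/(p-1)$, and $X=W_0^{1,p}(\Omega)$ with $\|v\|=\|\nabla v\|_{L^p}$. Let $W$ be a reflexive space continuously embedded in $X\times X$, and let $U\subset W$ be a weakly closed set of pairs $w=(\varphi,\psi)$ with $\varphi\le\psi$. Put $K(w)=\{v\in X:\varphi\le v\le\psi\}$. Then $D$ is weakly closed. The state $u\in K(w)$ solves

$$\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx\ge\langle h(w,u),v-u\rangle,\quad\forall\,v\in K(w).\tag{3.1}$$

We make the following assumptions.

$(H_1)$ The Carathéodory function $a$ is monotone in $\xi$, with $a(x,\xi)\cdot\xi\ge c_1|\xi|^p$ and $|a(x,\xi)|\le c_2(1+|\xi|^{p-1})$, where $c_1,c_2>0$.

$(H_2)$ The map $h:D\to X^*$ is strongly continuous, and is bounded on $\{(w,u)\in D:\|w\|_W\le r\}$ for each $r$.

Since $\varphi\le u\le\psi$, $(H_2)$ holds for a Nemytskii operator of subcritical growth in $u$ plus a strongly continuous function of $w$.

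For $(w,u)\in D$ we write
$$d=u-\varphi,\qquad e=\psi-u,\qquad\mu=-\operatorname{div}a(x,\nabla u)-h(w,u).$$
Then $g(w,u)=\sup\{\langle\mu,\zeta\rangle:\zeta\in X,\ -e\le\zeta\le d\}$. By scaling, the pair is admissible if and only if

$$\langle\mu,\zeta\rangle\le0\quad\text{whenever }\zeta\in X\text{ and }-ce\le\zeta\le cd\text{ for some }c>0.\tag{3.2}$$

Taking $\zeta=d$ and using $(H_1)$, $(H_2)$ shows that *bounded controls have bounded states*.

Fix a compact set $P\subset[0,\infty)^2$, symmetric in the two coordinates, which contains $(0,0)$ and a point $(s_0,0)$ with $s_0>0$. We require that, for some constant $k$,

$$a(x,\xi)\cdot\big(s(\eta_1-\xi)+t(\eta_2-\xi)\big)\le|\eta_1|^p+|\eta_2|^p+k\tag{3.3}$$

for all $(s,t)\in P$ and $\xi,\eta_1,\eta_2\in\mathbf R^N$. By $(H_1)$ and Young's inequality, $P=\{(0,0),(s_0,0),(0,s_0)\}$ will do for small $s_0$. Define

$$\Theta(d,e)=\max_{(s,t)\in P}(sd-te),\qquad \Gamma(w,u)=\sup\{\langle\mu,\zeta\rangle:\zeta\in X,\ -\Theta(e,d)\le\zeta\le\Theta(d,e)\}.\tag{3.4}$$

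Let $M$ be the largest coordinate occurring in $P$. Then $s_0d\le\Theta(d,e)\le Md$ for $d,e\ge0$, so $s_0g\le\Gamma\le Mg$.

In the next two lemmas, $(w_n,u_n)$ are admissible pairs converging weakly to $(w,u)$. We put $\sigma_n=a(x,\nabla u_n)$, $\sigma=a(x,\nabla u)$ and $h_n=h(w_n,u_n)$, and denote by $T_\delta$ the truncation at $\pm\delta$. The first proof adapts the truncation method of Boccardo and Murat [8].

**Lemma 3.1.** *$\sigma_n\rightharpoonup\sigma$ in $L^{p'}(\{d+e>0\};\mathbf R^N)$.*

*Proof.* We may assume that $\sigma_n\rightharpoonup\bar\sigma$ and that $u_n,d_n,e_n$ converge a.e. For $0<\delta<1$, put
$$\eta_n=\min\{e_n,1\},\qquad\chi_n=\eta_n\,(T_\delta(u_n-u)-\delta).$$
Then $-2\delta e_n\le\chi_n\le0$ and $\chi_n\rightharpoonup-\delta\min\{e,1\}$ in $X$. Using $\chi_n$ in (3.2), we get
$$\limsup\int_\Omega\eta_n\sigma_n\cdot\nabla T_\delta(u_n-u)\le C\delta,$$
with $C$ independent of $\delta$. The same integral with $\sigma$ in place of $\sigma_n$ tends to zero. Hence $q_n=(\sigma_n-\sigma)\cdot\nabla(u_n-u)\ge0$ satisfies
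$$\limsup\int_{\{|u_n-u|<\delta\}}\eta_nq_n\le C\delta.$$

By Egorov's theorem, $\{e>0\}$ is exhausted, up to a null set, by sets $E$ on which $u_n,e_n$ converge uniformly and $\inf_Ee>0$. Since $\delta$ is arbitrary, $\int_Eq_n\to0$ for each such $E$. Thus $\int_E\sigma_n\cdot\nabla u_n\to\int_E\bar\sigma\cdot\nabla u$, and monotonicity gives
$$\int_E(\bar\sigma-a(x,Z))\cdot(\nabla u-Z)\ge0,\quad\forall\,Z\in L^p(E;\mathbf R^N).$$
Taking $Z=\nabla u+tZ'$ and letting $t\to0^\pm$ yields $\bar\sigma=\sigma$ on $E$. On $\{d>0\}$, argue in the same way with $\chi_n=\min\{d_n,1\}(T_\delta(u_n-u)+\delta)$. ■

**Lemma 3.2.** *Let $\zeta\in X$ satisfy $-\Theta(e,d)\le\zeta\le\Theta(d,e)$, and let $\zeta^\varepsilon=\zeta-T_\varepsilon\zeta$ with $\varepsilon>0$. There are sets $H_n\subset\Omega$ with $|H_n|\to0$ such that*
$$\langle\mu,\zeta^\varepsilon\rangle\le\liminf\int_{H_n}\big(|\nabla\varphi_n|^p+|\nabla\psi_n|^p\big).$$
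*If $p>N$, then $|H_n|=0$ for large $n$.*

*Proof.* Put $\overline\zeta_n=\Theta(d_n,e_n)$ and $\underline\zeta_n=-\Theta(e_n,d_n)$. These are the maximum and the minimum, over $(s,t)\in P$, of the functions $\chi=s(u_n-\varphi_n)+t(u_n-\psi_n)$. By (3.3), each such $\chi$ satisfies

$$\sigma_n\cdot\nabla\chi\ge-|\nabla\varphi_n|^p-|\nabla\psi_n|^p-k\quad\text{a.e.}\tag{3.5}$$

Inequality (3.5) is preserved under finite maxima and minima and under weak limits in $X$. The finite maxima and minima of these functions are bounded in $X$. Using a countable dense subset of $P$, we see that $\overline\zeta_n,\underline\zeta_n$ belong to $X$ and satisfy (3.5). They are also bounded in $X$ uniformly in $n$.

Let
$$\chi_n=\max\{\underline\zeta_n,\min\{\zeta^\varepsilon,\overline\zeta_n\}\},\qquad H_n=\{\chi_n\ne\zeta^\varepsilon\}.$$
Then $-Me_n\le\chi_n\le Md_n$ and $\chi_n\rightharpoonup\zeta^\varepsilon$. On $H_n$, either $\overline\zeta_n<\Theta(d,e)-\varepsilon$ or $\underline\zeta_n>-\Theta(e,d)+\varepsilon$. Since $d_n\to d$ and $e_n\to e$ in $L^p$, and uniformly if $p>N$, the assertions about $|H_n|$ follow.

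By (3.2) and (3.5),
$$\langle h_n,\chi_n\rangle\ge\int_{\Omega\setminus H_n}\sigma_n\cdot\nabla\zeta^\varepsilon-\int_{H_n}\big(|\nabla\varphi_n|^p+|\nabla\psi_n|^p+k\big).$$
On $\{d+e=0\}$ we have $\zeta^\varepsilon=0$, hence $\nabla\zeta^\varepsilon=0$ a.e. By Lemma 3.1, the first integral therefore tends to $\int_\Omega\sigma\cdot\nabla\zeta^\varepsilon$. The left side tends to $\langle h(w,u),\zeta^\varepsilon\rangle$, which proves the estimate. ■

**Theorem 3.1.** *Assume $(H_1)$ and $(H_2)$. Let $J$ be weakly lower semicontinuous on $D$ and finite at some admissible pair. Suppose that each set*
$$U_t=\{w:J(w,u)\le t\text{ for some state }u\text{ of }w\}$$
*is bounded in $W$. If $p\le N$, suppose also that each family $\{|\nabla\varphi|^p+|\nabla\psi|^p:w\in U_t\}$ is equi-integrable. Then the problem of minimizing $J$ subject to (3.1) has an optimal control.*

*Proof.* A minimizing sequence is bounded, so a subsequence converges weakly to some $(w,u)\in D$. Along it, the right side of the estimate in Lemma 3.2 is zero. Since $\zeta^\varepsilon\to\zeta$ in $X$ as $\varepsilon\to0$, we obtain $\Gamma(w,u)=0$. Thus $(w,u)$ is admissible, and it is optimal by lower semicontinuity. ■

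**Corollary 3.1.** *Assume $(H_1)$ and $(H_2)$, with $W=X\times X$ and $U$ the set of all pairs $\varphi\le\psi$. Let*
$$J(w,u)=J_0(w,u)+\int_\Omega\big(\Phi(|\nabla\varphi|)+\Phi(|\nabla\psi|)\big),$$
*where $J_0:D\to[0,\infty)$ is weakly lower semicontinuous and $\Phi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. An optimal control exists if $\Phi(t)/t^p\to\infty$ as $t\to\infty$, and also if $p>N$ and $\Phi(t)=t^p$.*

*Proof.* The pair $((0,0),0)$ is admissible, $J$ is weakly lower semicontinuous, and the sets $U_t$ are bounded. In the first case, de la Vallée Poussin's criterion gives equi-integrability. ■

We now consider the borderline case. In the **bilateral model problem**, $W$ and $U$ are as in Corollary 3.1, and

$$a(x,\xi)=|\xi|^{p-2}\xi,\qquad h=f\in X^*,\qquad J=F(u)+\rho(w),\qquad\rho(w)=\|\varphi\|^p+\|\psi\|^p,$$

where $F:L^p(\Omega)\to[0,\infty)$ is continuous. We write $A_pu=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)$, and recall that $A_p:X\to X^*$ is a bijection whose inverse is uniformly continuous on bounded sets. From now on $\Gamma$ is defined by (3.4) with

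$$P=\Big\{(s,t)\in[0,\infty)^2:(p-1)\big((s/p)^{p'}+(t/p)^{p'}\big)\le s+t\Big\}.$$

Young's inequality gives (3.3) with $k=0$. This set contains $(p,p)$ and $(\lambda_p,0)$, where
$$\lambda_p=\frac{p^p}{(p-1)^{p-1}}\ge p.$$
For $p=2$, one finds $\Theta(d,e)=4d$ if $e\ge d$, and $\Theta(d,e)=2(d-e)+2\sqrt{2(d^2+e^2)}$ if $e\le d$.

In the **unilateral model problem**, the control is $w=\varphi\in X$, with $K(w)=\{v\in X:v\ge\varphi\}$ and $\rho(w)=\|\varphi\|^p$. Here $g=\langle\mu,d\rangle$ if $\mu\ge0$ and $g=+\infty$ otherwise. We put $\Gamma=\lambda_pg$.

**Lemma 3.3.** *There is $C=C(p)$ such that, for all numbers $d>0$ and $e\ge0$, some $\tau\in[d/C,Cd]$ satisfies*
$$m(\tau):=\frac{(\tau+d)^p+((\tau-e)^+)^p}{\tau^{p-1}}\le\Theta(d,e).$$

*Proof.* The function $m$ is $C^1$ on $(0,\infty)$, with $m(\tau)\ge\max\{\tau,d^p\tau^{1-p}\}$ and $m(d)\le(2^p+1)d$. It therefore has a minimizer $\tau\in[d/C,Cd]$. Put
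$$x=1+d/\tau,\quad y=(1-e/\tau)^+,\quad s=px^{p-1},\quad t=py^{p-1}.$$
The equation $m'(\tau)=0$ reads $m(\tau)=\tau(x^p+y^p)=sd-te$. On the other hand,
$$(sd-te)/\tau=s(x-1)+t(y-1)=p(x^p+y^p)-s-t.$$
Hence $s+t=(p-1)(x^p+y^p)$, so $(s,t)\in P$. ■

**Theorem 3.2.** *Let $1<p\le N$. The following hold for both model problems.*

(a) *If admissible pairs $(w_n,u_n)$ converge weakly to $(w,u)$, then $\rho(w)+\Gamma(w,u)\le\liminf\rho(w_n)$.*

(b) *Every $(w,u)\in D$ with $\Gamma(w,u)<+\infty$ is the weak limit of admissible pairs with $\rho(w_n)\to\rho(w)+\Gamma(w,u)$.*

(c) *$J+\Gamma$ attains its minimum on $D$, and this minimum equals $j_*$. The optimal pairs are exactly the minimizers at which $\Gamma=0$.*

*Proof.* We first treat the bilateral problem.

(a) Let $H_n$ be as in Lemma 3.2. Then $1_{\Omega\setminus H_n}\nabla\varphi_n\rightharpoonup\nabla\varphi$ in $L^p$, and likewise for $\psi_n$. Splitting $\rho(w_n)$ into integrals over $\Omega\setminus H_n$ and $H_n$, we get
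$$\liminf\rho(w_n)\ge\rho(w)+\langle\mu,\zeta^\varepsilon\rangle.$$
Let $\varepsilon\to0$ and take the supremum over $\zeta$.

(b) *Step 1: reduction to regular data.* Let $\bar\rho(w,u)$ be the infimum of $\liminf\rho(w_n)$ over admissible sequences converging to $(w,u)$ in $L^p(\Omega)^3$. By a diagonal argument, $\bar\rho$ is lower semicontinuous in that norm, and a finite infimum is attained as a limit along some sequence. Such a sequence is bounded in $X^3$, so it converges weakly. In view of (a), it suffices to prove $\bar\rho\le\rho+\Gamma$.

Each triple $(\mu,d,e)\in X^*\times X\times X$ with $d,e\ge0$ determines a point of $D$, continuously, through $u=A_p^{-1}(f+\mu)$. Let $\mathcal S$ be the span of the indicator functions of dyadic cubes with closure in $\Omega$. For $\nu\in\mathcal S$ put
$$I(\nu,d,e)=\int_\Omega\big(\nu^+\Theta(d,e)+\nu^-\Theta(e,d)\big),$$
and put $I=+\infty$ for other $\nu\in X^*$.

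The function $I(\cdot,d,e)$ is nonnegative and sublinear. By Lebesgue's differentiation theorem, its conjugate is the indicator function of $\{\zeta\in X:-\Theta(e,d)\le\zeta\le\Theta(d,e)\}$. By the Fenchel–Moreau theorem, its lower semicontinuous envelope takes the value $\Gamma(w,u)$ at $\mu$. Thus there are $\mu^k\in\mathcal S$ with $\mu^k\to\mu$ in $X^*$ and $I(\mu^k,d,e)\to\Gamma(w,u)$.

For fixed $\mu^k$, $I$ is continuous in $(d,e)\in X\times X$. We can approximate $d,e$ by nonnegative functions in $C_c^\infty(\Omega)$ which are positive on $\operatorname{supp}\mu^k$. It therefore suffices to prove

$$\bar\rho(w,u)\le\rho(w)+I(\mu,d,e)\tag{3.6}$$

when $\mu\in\mathcal S$ and $0\le d,e\in C_c^\infty(\Omega)$ are positive on $\operatorname{supp}\mu$.

*Step 2: correctors.* We use capacitary potentials of small balls, following Cioranescu and Murat [11], with heights chosen by Lemma 3.3. Let $R\to0$ through dyadic values. Split $\operatorname{supp}\mu$ into dyadic cubes $Q_i$ of side $2R$ on which $\mu=\mu_i\ne0$. Let $x_i$ be the centres, and write $d_i=d(x_i)$ and $e_i=e(x_i)$. Take $\tau_i$ from Lemma 3.3, applied to $(d_i,e_i)$ if $\mu_i>0$ and to $(e_i,d_i)$ if $\mu_i<0$. The $\tau_i$ lie in a fixed compact subset of $(0,\infty)$.

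Let $y_i$ be the continuous radial function which equals $1$ on $B(x_i,r_i)$, vanishes outside $B(x_i,R)$, and is $p$-harmonic in between. Then
$$C_i:=\|y_i\|^p=|S^{N-1}|\Big(\int_{r_i}^Rt^{-\frac{N-1}{p-1}}dt\Big)^{1-p}.$$
Since $p\le N$, this takes every positive value as $r_i$ ranges over $(0,R)$. Choose $r_i$ so that

$$C_i\tau_i^{p-1}=|\mu_i||Q_i|.\tag{3.7}$$

On the annulus, $|\nabla y_i|^{p-1}=C_i|S^{N-1}|^{-1}|x-x_i|^{1-N}$. Hence
$$\int|\nabla y_i|^{p-1}\le C_iR,\qquad A_py_i=C_i(\nu_i-\gamma_i),$$
where $\nu_i,\gamma_i$ are the uniform probability measures on the inner and outer spheres.

By (3.7), $\sum C_i$ is bounded. So any sum $z=\sum c_iy_i$ with uniformly bounded coefficients is bounded in $X$, and $\nabla z\to0$ in measure. In particular, $z\rightharpoonup0$ in $X$ and $z\to0$ in $L^p$. For fixed $v\in X$,

$$\|v+z\|^p=\|v\|^p+\|z\|^p+o(1),\qquad A_p(v+z)-A_pv-A_pz\to0\ \text{ in }X^*.\tag{3.8}$$

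The first relation is the Brezis–Lieb lemma [9]. For the second, homogeneity and continuity give, for each $\delta>0$,
$$|a(\xi+\eta)-a(\xi)-a(\eta)|^{p'}\le\delta|\eta|^p+C_\delta|\xi|^p.$$
With $\xi=\nabla v$ and $\eta=\nabla z$, the left side tends to zero in measure. Its excess over $\delta|\nabla z|^p$ tends to zero in $L^1$ by dominated convergence. Letting $\delta\to0$ proves (3.8).

*Step 3: admissible pairs.* Put
$$z=\sum\operatorname{sgn}(\mu_i)\tau_iy_i,\qquad\nu^R=\sum\mu_i|Q_i|\nu_i,\qquad\gamma^R=\sum\mu_i|Q_i|\gamma_i.$$
By (3.7), $A_pz=\nu^R-\gamma^R$. The scaled trace and Poincaré inequalities on each cube give
$$|\langle\gamma^R-\mu,v\rangle|\le CR\|\mu\|_{L^\infty}\int_\Omega|\nabla v|,$$
so $\gamma^R\to\mu$ in $X^*$. By (3.8), $A_p(u+z)=f+\nu^R+o(1)$. Consequently
$$u^R:=A_p^{-1}(f+\nu^R)=u+z+o(1)\quad\text{in }X.$$

Define nonnegative Lipschitz functions $d^R,e^R$, equal to $d,e$ outside the cubes, by
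$$\begin{aligned}d^R&=d-dy_i,& e^R&=e-\min\{e,\tau_i\}y_i&&\text{on }Q_i\text{ if }\mu_i>0,\\ e^R&=e-ey_i,& d^R&=d-\min\{d,\tau_i\}y_i&&\text{on }Q_i\text{ if }\mu_i<0.\end{aligned}$$
Let $w^R=(\varphi^R,\psi^R)=(u^R-d^R,u^R+e^R)$. If $-e^R\le\zeta\le d^R$, then $\mu_i\zeta\le0$ on $B(x_i,r_i)$, and hence on its boundary in the sense of traces. Thus $\langle\nu^R,\zeta\rangle\le0$, and $(w^R,u^R)$ is admissible.

Freezing the Lipschitz coefficients of $y_i$ at $x_i$ changes $d^R,e^R$ by $o(1)$ in $X$, since the gradient of the error is at most $C\sum(y_i+R|\nabla y_i|)$. Up to $o(1)$ in $X$, the pair $(\varphi^R-\varphi,\psi^R-\psi)$ is therefore
$$\sum_{\mu_i>0}\big(\tau_i+d_i,\ (\tau_i-e_i)^+\big)y_i-\sum_{\mu_i<0}\big((\tau_i-d_i)^+,\ \tau_i+e_i\big)y_i.$$
In particular, $(w^R,u^R)\to(w,u)$ in $L^p(\Omega)^3$. By (3.8), (3.7) and Lemma 3.3,
$$\rho(w^R)\le\rho(w)+\sum_{\mu_i>0}\mu_i|Q_i|\Theta(d_i,e_i)+\sum_{\mu_i<0}|\mu_i||Q_i|\Theta(e_i,d_i)+o(1).$$
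The sums are Riemann sums for $I(\mu,d,e)$. This proves (3.6).

(c) Minimizing sequences are bounded because $F\ge0$, and $F$ is weakly continuous on $X$. Thus (a) gives (2.1), and (b) gives $J+\Gamma\ge j_*$. Apply Lemma 2.2(a).

For the unilateral problem, (3.2) holds for all $\zeta\le cd$, and the proof simplifies as follows.

- In Lemma 3.1, replace $\eta_n$ by any fixed $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. This gives $\sigma_n\rightharpoonup\sigma$ on all of $\Omega$.
- In Lemma 3.2, take $\zeta\le\lambda_pd$ and $\chi_n=\min\{\zeta^\varepsilon,\lambda_pd_n\}$. Inequality (3.5) holds for $\lambda_pd_n$ without the term in $\psi_n$.
- In Step 1, put $I(\nu,d)=\lambda_p\int\nu d$ for $0\le\nu\in\mathcal S$, and $+\infty$ otherwise. Its conjugate is the indicator function of $\{\zeta\le\lambda_pd\}$.
- In Steps 2 and 3, all $\mu_i$ are positive. Take $\tau_i=(p-1)d_i$, so that $(\tau_i+d_i)^p\tau_i^{1-p}=\lambda_pd_i$, and omit $e$ and $\psi$. ■

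**Theorem 3.3.** *Let $1<p\le N$ and $f\in X^*$. The bilateral model problem has an optimal control for every continuous $F:L^p(\Omega)\to[0,\infty)$ if and only if $f=0$. The unilateral model problem has this property if and only if $f\le0$.*

*Proof.* *Sufficiency.* We apply Lemma 2.2(b), using the state as its own obstacle as in [1, 2]. Let $(w,u)\in D$ with $\Gamma(w,u)<+\infty$.

In the bilateral case with $f=0$, the pair $((u,u),u)$ is admissible. By convexity, and because $(p,p)\in P$,
$$2\|u\|^p\le\rho(w)+p\langle\mu,d-e\rangle\le\rho(w)+\Gamma(w,u).$$
In the unilateral case with $f\le0$, we have $\mu\ge0$, so $(u,u)$ is admissible. Moreover,
$$\|u\|^p\le\|\varphi\|^p+p\langle\mu+f,d\rangle\le\rho(w)+\Gamma(w,u).$$

*Necessity.* Suppose that $\langle f,\eta\rangle>0$ for some $0\le\eta\in X$. In the bilateral case, every $f\ne0$ reduces to this by the symmetry $(f,\varphi,\psi,u)\mapsto(-f,-\psi,-\varphi,-u)$. Choose $\varepsilon>0$ with $M\varepsilon\int\eta<p\langle f,\eta\rangle$, where $M=\lambda_p$ in the unilateral case. Put
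$$u_0=A_p^{-1}(f+\varepsilon),\qquad R_0=\inf\{\rho(w)+\Gamma(w,u_0):u_0\in K(w)\}.$$

If $(w,u_0)$ is admissible, then (3.2) gives $\varepsilon\int d\le0$, so $\varphi=u_0$. Replacing $\varphi$ by $u_0-t\eta$, $t>0$, changes $\rho+\Gamma$ by at most
$$\|u_0-t\eta\|^p-\|u_0\|^p+M\varepsilon t\int\eta=t\Big(-p\langle f+\varepsilon,\eta\rangle+M\varepsilon\int\eta\Big)+o(t).$$
This is negative for small $t$. Hence $\rho(w)>R_0$ for every control $w$ with state $u_0$.

Define
$$\kappa(r)=\sup\{(R_0-\rho(w))^+:(w,u)\text{ admissible},\ \|u-u_0\|_{L^p}\le r\}.$$
This function is bounded and nondecreasing, and $\kappa(0)=0$. Also $\kappa(r)\to0$ as $r\to0$. Otherwise there would be admissible pairs with $u_n\to u_0$ in $L^p$ and $\sup\rho(w_n)<R_0$, and a weakly convergent subsequence would contradict Theorem 3.2(a).

Therefore
$$F(u)=r+\int_1^2\kappa(tr)\,dt,\qquad r=\|u-u_0\|_{L^p},$$
is continuous, with $F(u_0)=0$ and $F(u)>\kappa(r)$ for $r>0$. Every admissible pair now has cost greater than $R_0$, while $j_*\le R_0$ by Theorem 3.2(c). So no optimal control exists. ■

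For the Laplacian, non-existence occurs already for the usual tracking cost.

**Theorem 3.4.** *Let $p=2\le N$, $\alpha>0$, $z\in L^2(\Omega)$ and $f\in H^{-1}(\Omega)$. Consider the unilateral problem with $J=\frac12\|u-z\|_{L^2}^2+\alpha\|\varphi\|^2$. The strictly convex problem*

$$\min\Big\{\tfrac12\|u-z\|_{L^2}^2+\alpha\|u+d\|^2-4\alpha\langle f,d\rangle:\ u,d\in X,\ -\Delta u\ge f,\ d\ge0\Big\}\tag{3.9}$$

*has a unique solution $(\bar u,\bar d)$, and its value is $j_*$. An optimal control exists if and only if $\langle-\Delta\bar u-f,\bar d\rangle=0$, and then $\bar u-\bar d$ is the only one. If $f\in L^2(\Omega)$, an optimal control exists for every $z\in L^2(\Omega)$ if and only if $f\le0$.*

*Proof.* Since $\lambda_2=4$ and
$$\|u-d\|^2+4\langle-\Delta u-f,d\rangle=\|u+d\|^2-4\langle f,d\rangle,$$
problem (3.9) is the minimization of $J+\alpha\Gamma$. Theorem 3.2(c), applied to $J/\alpha$, gives all assertions but the last. Sufficiency of $f\le0$ follows from Theorem 3.3.

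Suppose that $f\in L^2(\Omega)$ and that, for some $\varepsilon>0$, $f>\varepsilon$ on a set of positive measure. Let $-\Delta u_0=f+\varepsilon$, and let $d_0\ge0$ solve the obstacle problem with obstacle $0$ and source $f-\varepsilon$. By the Lewy–Stampacchia inequality [17],
$$-\Delta d_0=f-\varepsilon+\xi,\qquad0\le\xi\le(f-\varepsilon)^-,\qquad\langle\xi,d_0\rangle=0.$$
In particular, $\xi\in L^2(\Omega)$ and $d_0\ne0$.

Take $z=u_0+2\alpha(2f+\xi)$. At $(u_0,d_0)$, the derivative of the objective in (3.9) is $0$ with respect to $u$ and $2\alpha\xi$ with respect to $d$. Since $\langle\xi,d-d_0\rangle\ge0$ for $d\ge0$, this point solves (3.9). But $\langle-\Delta u_0-f,d_0\rangle=\varepsilon\int d_0>0$. ■

**Example 3.1.** Consider the bilateral problem with $p=2\le N$, $0\le f\in L^2(\Omega)$, $f\ne0$, and $J=\frac12\|u-z\|_{L^2}^2+\alpha\rho(w)$. Let $y=(-\Delta)^{-1}f$ and $s=2+2\sqrt2$. Since $(s,2)\in P$, we have $\Gamma\ge\langle\mu,sd-2e\rangle$. Expanding the squares gives
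$$\rho+\Gamma\ge\Big\|\sqrt2u+d-\frac s2y\Big\|^2+\|e\|^2+2\langle f,e\rangle+\sqrt2s\langle f,u\rangle-\frac{s^2}4\|y\|^2.$$
Take $z=\frac32y+\sqrt2s\alpha f$. The resulting lower bound for $J+\alpha\Gamma$ has the unique minimizer
$$u=\tfrac32y,\qquad d=(1-1/\sqrt2)y,\qquad e=0.$$
There $\mu=f/2$ and $\Gamma=s\langle\mu,d\rangle>0$, so the bound is attained. By Theorem 3.2(c), there is no optimal control.

**Remark 3.1.** The problem in Theorem 3.4 satisfies (i)–(iii) of Theorem 2.1. Indeed, $v_n=v+\varphi_n-\varphi$ gives the defect $(\sqrt{\ell/\alpha},0)$, and Lemma 2.1(b) permits $\theta(t)=4\alpha t$. For the data without an optimal control, the inequality $J+\theta(g)\le j_*$ fails throughout $D$ if $4$ is replaced by any larger number. Thus the constant in Lemma 2.1(b) is sharp in this case, and condition (iv) cannot be omitted.

**Remark 3.2.** The results of this section compare with earlier work as follows.

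(i) Theorem 3.1 covers costs that bound the obstacles in $W^{2,p}$, as in [6] and [19, Theorem 3.1]. Corollary 3.1 needs only first derivatives, for instance $\Phi(t)=t^p\log(2+t)$. For $p\le N$, Theorem 3.3 shows that its growth condition cannot be relaxed to allow $\Phi(t)=t^p$.

(ii) For a single obstacle, weak convergence in $W^{1,q}$ with $q>p$ is known to imply Mosco convergence [7]. For two obstacles this is false, since $K((\varphi_n,\varphi_n))=\{\varphi_n\}$ and $\nabla\varphi_n$ may oscillate. Corollary 3.1 is therefore not a consequence of [19, Theorem 2.2].

(iii) The sufficiency of the sign conditions in Theorems 3.3 and 3.4 rests on the idea of [1, 2], and we do not claim it as new. The contributions here are their necessity, the relaxation formula and the convex criterion (3.9).
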